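# Boundary effects in spatiotemporal Hawkes processes: the minimax exponent and identification from a fixed window

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary multivariate Hawkes process lives on the whole plane but is recorded only in a disc of radius $L$ for a time $T$. We determine how accurately its triggering matrix can be estimated. Suppose that the number of subprocesses is fixed, the background rates are constant and the process is uniformly subcritical. Suppose also that the unknown triggering density has tail masses $O(r^{-\alpha})$ in space and $O(t^{-\beta})$ in time, with a temporal marginal of bounded variation. Then, up to arbitrarily small powers of $LT$, the minimax error is
$$\max\{L^{-\alpha},\ T^{-\beta},\ (L^2T)^{-1/(2+2/\alpha+1/\beta)}\}.$$
A spectral estimator attains this exponent for directed networks, and no boundary correction improves it. The obstacle is not a lack of identifiability. For bounded isotropic densities with mild continuity at lag zero and no gap in their possibly infinite range, the law in any disc determines a nonzero triggering matrix and the entire density. This holds with an unknown bounded, positive, spatially varying background. If the rows of the matrix are nonzero and distinct, the background is determined on the whole plane. On a compact nonparametric class, the minimax error in a fixed disc tends to zero, but more slowly than every power of $T$.

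**Keywords** Nonparametric estimation · Edge effects · Point processes · Minimax rates · Network reconstruction

## 1 Introduction

Spatiotemporal Hawkes (ST-Hawkes) processes are standard models for earthquakes (Ogata 1998), crimes (Mohler et al. 2011) and check-ins on social media (Yuan et al. 2021). The main target of inference is often the *triggering matrix*, which measures how many events of one type are directly caused by an event of another. In all these applications the data are cut out of a larger system. Recorded events have unrecorded parents and children, and cascades can leave the study region and return.

The resulting bias is well documented (Harte 2013; Reinhart and Greenhouse 2018). The usual remedy is a buffer zone wider than the range of triggering, but no such zone exists for Gaussian or power-law densities. Yuan, Schoenberg and Bertozzi (2021) proposed a fast nonparametric estimator based on cumulants in space-time boxes. Their consistency conditions require a study region that is large relative to the support of the density, and they name the absence of boundary effects and a constant background as simplifications to be removed. Recent nonparametric theory gives posterior concentration for ST-Hawkes processes (Miscouridou and Sulem 2026) and efficiency bounds for temporal ones (Duverger and Rousseau 2026). We know of no minimax result that accounts for an unobserved exterior, and of no identification result from a bounded window for a nonparametric density of infinite range.

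This paper makes three contributions.

1. For constant backgrounds and densities with polynomial tail bounds and a temporal marginal of bounded variation, we give an error bound for a spectral estimator of the triggering matrix (Theorem 1). It holds for every combination of window size and duration.
2. We prove that no estimator has a better exponent (Theorem 2). The proof constructs processes with different productivities whose laws in the window agree to any prescribed polynomial order.
3. For isotropic densities satisfying mild regularity conditions, we show that an arbitrarily small window identifies the triggering mechanism at all distances, even with an unknown inhomogeneous background (Theorem 3). On a compact class, boundary bias can therefore be removed, although not at a polynomial rate (Theorem 4).

Section 2 reviews the model. Section 3 presents the estimator and the two minimax bounds. Section 4 treats a fixed window, and Sect. 5 discusses what remains open.

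## 2 Multivariate ST-Hawkes processes and observation windows

An event is a triple $p=(u,x,t)\in\{1,\dots,U\}\times\mathbb R^2\times\mathbb R$, and $dp$ is the product of counting and Lebesgue measures. The process $N$ is stationary in time, with conditional intensity
$$\lambda(v,x,t)=\mu_v(x)+\sum_{t_i<t}K_{u_iv}\,g(|x-x_i|,t-t_i).\tag{1}$$
The sum includes events anywhere in the plane. The background $\mu$ is bounded, and $K$ is nonnegative with spectral radius below one. The function $g(|x|,t)$ is a probability density that vanishes for $t<0$. We observe $N$ on $B\times[0,T]$, where $B$ is the open disc of radius $L$ about the origin.

Write $k(p,p')=K_{uu'}g(|x'-x|,t'-t)$ and $k\theta(p)=\int k(p,p')\theta(p')\,dp'$, and let $K_{u+}=\sum_vK_{uv}$. By the cluster representation (Hawkes and Oakes 1974), immigrants arrive at rate $\mu$, and each event $p$ has a Poisson process of children with intensity $k(p,\cdot)$. Let $\xi_p$ be the cluster consisting of $p$ and its descendants, and let $\xi_p^\circ$ consist of the descendants alone. Then $N$ is the superposition of a Poisson process of finite clusters with intensity
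$$Q=\int\mu(p)\,\mathbb P(\xi_p\in\cdot)\,dp.$$

For a configuration $\xi$, put $\xi(\varphi)=\sum_{p\in\xi}\varphi(p)$. For $\varphi\ge0$, define $w_\varphi(p)=\mathbb Ee^{-\xi_p^\circ(\varphi)}$ and $v_\varphi=e^{-\varphi}w_\varphi$. Then
$$v_\varphi=\exp\{-\varphi-k(1-v_\varphi)\},\qquad \mathbb Ee^{-N(\varphi)}=\exp\Big\{-\int\mu(1-v_\varphi)\Big\}.\tag{2}$$
The first equation has only one bounded solution $v\le1$. Indeed, two solutions satisfy $|v-v'|\le k|v-v'|$, and $k^n\to0$.

The joint cumulant of $N(\varphi_1),\dots,N(\varphi_j)$ is $\int\prod_i\xi(\varphi_i)\,dQ$. Cluster sizes $|\xi|$ have an exponential moment, so integrating over the position of the immigrant gives
$$\int\xi(|\varphi|)\,|\xi|^{j-1}\,dQ\le C^j j!\,\|\varphi\|_1.\tag{3}$$

For the minimax results, fix $U\ge1$, $\alpha,\beta>0$, $\kappa\in[1/10,1)$ and $M\ge M_0$, where $M_0$ is an absolute constant chosen in Sect. 3.3. Let $\mathcal P$ be the class of models such that:

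- each $\mu_u$ is a constant in $[1/M,M]$, and the spectral norm satisfies $\|K\|\le\kappa$;
- for all $r,t>0$, the density $g$ has mass at most $Mr^{-\alpha}$ beyond distance $r$ and at most $Mt^{-\beta}$ after time $t$;
- the temporal marginal $h(t)=\int g(|x|,t)\,dx$ has total variation at most $M$ on $\mathbb R$.

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $g$ is also bounded by $M$, $M$-Lipschitz on $[0,\infty)^2$, and nonincreasing in $r$. The constant in (3) is uniform over $\mathcal P$. For $L,T\ge1$, define
$$\delta=\max\{L^{-\alpha},\ T^{-\beta},\ (L^2T)^{-1/(2+2/\alpha+1/\beta)}\}.\tag{4}$$
In Sect. 3, the positive constants $c,C$ do not depend on $L$, $T$ or the member of $\mathcal P$.

## 3 Proposed method and its optimality

### 3.1 Triggering matrix estimation

Second-order statistics determine a fully observed Hawkes process (Bacry and Muzy 2016). Factorization of an estimated spectrum has been used for Granger causality (Dhamala et al. 2008) and for symmetric Hawkes processes (Bacry et al. 2012). We combine this idea with space-time boxes like those of Yuan et al. (2021).

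Set
$$r=\delta^{-1/\alpha}/3,\qquad H=\delta^{-1/\beta}/3,\qquad m=\lceil H/\delta\rceil,\qquad \Delta=H/m.$$
If $\min(r,H)<1$, put $\hat K=0$. Otherwise, take a square of side $L$ in $B$, and lay a grid of $r\times r\times H$ boxes over its product with $[0,T]$. Since $r\le L/3$ and $H\le T/3$, at least $cL^2T/(r^2H)\ge c\delta^{-2}$ boxes have all 26 neighbors inside this region. Choose $n\asymp\delta^{-2}$ such boxes.

Let box $b$ start at time $t_b$, and let $e_u$ be the $u$th coordinate vector. Define
$$X_b(\theta)=\sum_{(u,x,t)\text{ in box }b}e^{-i\theta\lceil(t-t_b)/\Delta\rceil}e_u .$$
Define $Y_b(\theta)$ by the same sum over the box and its 26 neighbors. Let $\hat S(\theta)$ be the Hermitian part of
$$\frac1{r^2H}\Big(\frac1n\sum_bX_bY_b^*-\bar X\bar Y^*\Big),\tag{5}$$
where bars denote averages over $b$. This is a trigonometric polynomial of degree at most $2m$ with real matrix coefficients.

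Suppose that $\hat S(\theta)$ is positive definite for every $\theta$. The matrix Fejér–Riesz theorem (Dritschel and Rovnyak 2010) gives a unique factorization
$$\hat S(\theta)=F(z)\hat DF(z)^*,\qquad z=e^{-i\theta}.$$
Here $\hat D$ is positive definite, and $F$ is a real matrix polynomial of degree at most $2m$ with $F(0)=I$ and $\det F(z)\ne0$ for $|z|\le1$. We set
$$\hat K^{\mathrm T}=I-F(1)^{-1}$$
and clip the entries to $[0,1]$. If $\hat S$ is not positive definite everywhere, we put $\hat K=0$.

### 3.2 Error guarantee

**Theorem 1** *For every $\eta>0$ there is $C$ such that, for all $L,T\ge1$,*
$$\sup_{\mathcal P}\mathbb E\|\hat K-K\|\le C\delta^{1-\eta}.$$

*Proof* We may assume $r,H\ge1$, since otherwise $\delta$ is bounded below. Let $D$ be the diagonal matrix of mean intensities, so that $cI\le D\le CI$. Define
$$h_j=\int_{(j-1)\Delta}^{j\Delta}h,\qquad A(z)=I-\sum_{j=1}^mh_jz^jK^{\mathrm T},\qquad S_0=A^{-1}D(A^*)^{-1}.$$
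Both $A$ and $A^{-1}$ are uniformly bounded on $|z|\le1$. Let $\varepsilon=\sup_\theta\|\hat S-S_0\|$. We first bound $\mathbb E\varepsilon$.

*Bias.* With $\check g$ the reflection of $g$, the reduced covariance measure of $N$ is
$$\sum_{i,j\ge0}(K^{\mathrm T})^iDK^j\;g^{*i}*\check g^{*j}.$$
A sum of $l$ displacements falls outside $[-r,r]^2\times[-H,H]$ with probability at most $Ml^{1+\alpha}r^{-\alpha}+Ml^{1+\beta}H^{-\beta}$. The covariance mass outside this box is therefore $O(\delta)$. By the aliasing formula for binned counts,
$$\frac{\operatorname{Cov}(X_b,Y_b)}{r^2H}=\sum_{l\in\mathbb Z}S\Big(\frac{\theta+2\pi l}\Delta\Big)\operatorname{sinc}^2\Big(\frac{\theta+2\pi l}2\Big)+O(\delta).\tag{6}$$
Here $\operatorname{sinc}x=(\sin x)/x$, $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$, and
$$S(\omega)=(I-\hat h(\omega)K^{\mathrm T})^{-1}D\,(I-\overline{\hat h(\omega)}K)^{-1}.$$
The weights in (6) sum to one, and bounded variation gives $S(\omega)-D=O(1/|\omega|)$. Hence (6) equals $S(\theta/\Delta)+O(\delta)$ for $|\theta|\le\pi$.

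Replacing $h$ by its averages over bins changes it by at most $M\Delta$ in $L^1$. Thus
$$\hat h(\theta/\Delta)=\frac{e^{i\theta}-1}{i\theta}\sum_{j\ge1}h_jz^j+O(\Delta).$$
The prefactor is $1+O(|\theta|)$, while summation by parts gives $|1-z|\,|\sum_{j\ge1} h_jz^j|\le M\Delta$. Truncation at $j=m$ costs $O(H^{-\beta})$. It follows that (6) equals $S_0+O(\delta)$, uniformly in $\theta$.

*Fluctuation.* Center the coordinates of $X_b,Y_b$ and their conjugates, and divide them by $(r^2H)^{1/2}$. Each event lies in at most 27 enlarged boxes. By (3), the absolute joint cumulants of order $j\ge2$ of these variables, summed over all box indices but one, are at most $C_j$.

A joint cumulant of products is a sum, over indecomposable partitions, of products of cumulants (Brillinger 1981, Theorem 2.3.2). Order the blocks of such a partition so that each block after the first shares a box index with an earlier one. Summing over indices in the reverse order shows that every cumulant of an entry of the normalized sum $\sum_bX_bY_b^*$ is $O(n)$. The same holds for $\sum_bX_b$ and $\sum_bY_b$.

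For each even $q$, the difference between (5) and (6) therefore has $q$th moment $O(n^{-q/2})$ at each $\theta$. Nikolskii's inequality bounds the supremum of a trigonometric polynomial of degree $2m$ by $Cm^{1/q}$ times its $L^q$ norm. Consequently,
$$\mathbb E\varepsilon\le C_q\,m^{1/q}\delta.\tag{7}$$

*Factorization.* Suppose that $\varepsilon$ is below a small constant. The polynomial $G=AF$ has degree at most $3m$, equals $I$ at zero, and is invertible on $|z|\le1$. On the unit circle,
$$G\hat DG^*=D+E,\qquad\|E\|\le4\varepsilon.$$
By Parseval's identity, the average of $G\hat DG^*$ over the circle is at least $\hat D$, and the average of its inverse is at least $\hat D^{-1}$. Thus $\hat D$ and $\hat D^{-1}$ are bounded, and so is $G^{-1}$ on the circle.

Now $G\hat D=(D+E)(G^*)^{-1}$, and $D(G^*)^{-1}$ contains no positive power of $z$. If $\Pi$ is the Fourier projection onto $z,\dots,z^{3m}$, then
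$$(G-I)\hat D=\Pi\big[E(G^*)^{-1}\big].$$
The Dirichlet kernel shows that $\Pi$ has norm $O(\log(2m))$ on bounded functions. Hence $G(1)=I+O(\varepsilon\log(2m))$. A similar logarithm occurs in scalar spectral factorization (Boche and Pohl 2007).

Since $F(1)^{-1}=G(1)^{-1}A(1)$ and $A(1)=I-K^{\mathrm T}+O(\delta)$,
$$\|\hat K-K\|\le C\{\varepsilon\log(2m)+\delta\}.$$
By clipping, this also holds when $\varepsilon$ is not small. Finally, use (7) with $q$ large and $m=O(\delta^{-1-1/\beta})$. □

### 3.3 Lower bound

The estimator above discards long lags and all higher-order statistics. These contain information about the exterior, and Sect. 4 shows that the full law contains enough to identify the model. The next result shows that they cannot improve the exponent.

**Theorem 2** *For every $\eta>0$ there is $c>0$ such that, for all $L,T\ge1$ and every estimator $\tilde K$ based on the events in $B\times[0,T]$,*
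$$\sup_{\mathcal P_0}\mathbb E\|\tilde K-K\|\ge c\,(LT)^{-\eta}\delta.$$

Along $T=L^a$ with $a>0$, the minimax error over either class is therefore $L^{-\zeta+o(1)}$, where
$$\zeta=\min\Big\{\alpha,\ a\beta,\ \frac{2+a}{2+2/\alpha+1/\beta}\Big\}.$$
In particular, recording beyond $T=L^{2\alpha+\alpha/\beta}$ brings no further polynomial gain.

The proof is in the spirit of moment-matching lower bounds (Lepski et al. 1999). The quantities to be matched here are indexed by family trees. A *pinned tree* $\sigma$ is a finite rooted tree with at least one edge and a set of pinned vertices, such that deleting any edge leaves a pinned vertex on each side. For smooth, compactly supported $\phi$ on $\mathbb R^d$, define
$$J_\sigma(\phi;y)=\int\prod_{e}\phi(z_{e^+}-z_{e^-}+y_e)\prod_{v\text{ unpinned}}dz_v .$$
Here $e^-,e^+$ are the parent and child ends of the edge $e$, and $z_v=0$ at pinned vertices. This function is smooth in $y$, and each of its derivatives is bounded. We write $\phi_s=s^{-d}\phi(\cdot/s)$ for dilations.

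**Lemma 1** *Let $\psi$ be a smooth, compactly supported probability density on $\mathbb R^d$, and let $q\ge1$ be an integer. There are finite nonnegative combinations $\phi,\phi'$ of $\psi_1,\psi_2,\dots$ whose integrals are different and at most one, such that*
$$|J_\sigma(\phi;y)-J_\sigma(\phi';y)|\le C|y|^{q+1}$$
*for all $y$ and every pinned tree with at most $q$ edges.*

*Proof* Let $\Phi(\phi)$ be the finite vector of derivatives of order at most $q$, at $y=0$, of all these $J_\sigma$. The map $a\mapsto\Phi(\sum_{i\le n}a_i\psi_i)$ is polynomial. Choose $n$ so that its maximal Jacobian rank is as large as possible. This rank is attained at some $a^0\in(0,\infty)^n$. For an integer $s>n$, the map
$$(a,t)\mapsto\Phi\Big(\sum_{i\le n}a_i\psi_i+t\psi_s\Big)$$
then has that same constant rank near $(a^0,0)$. In particular, its $t$-derivative at this point is a linear combination of its $a$-derivatives.

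Each term of the $t$-derivative has a derivative of $\psi_s$ on one edge. That factor is uniformly $O(s^{-d})$. The remaining factors are absolutely integrable, because both sides of the edge contain a pinned vertex. The $t$-derivative therefore tends to zero as $s\to\infty$, so the coefficients $b_1,\dots,b_n$ of the combination can be chosen to tend to zero. Fix $s$ with $\sum_i b_i<1$.

By the constant rank theorem, the level set through $(a^0,0)$ contains a curve with tangent $(-b,1)$. For small positive values of the curve parameter, all coefficients are positive and the integral of the combination has increased. This gives $\phi,\phi'$ with equal $\Phi$ and different integrals. Each $J_\sigma$ is homogeneous, so we may multiply both functions by a small constant. Taylor's theorem completes the proof. □

For Theorem 2 it suffices to take $U=1$, since further subprocesses can be independent Poisson processes. Fix a smooth, radially nonincreasing density $f_0$ supported in the unit disc and a smooth density $h_0$ on $\mathbb R$ supported in $[0,1]$. We treat the two boundaries together, by splitting space-time into a long coordinate $y$ and a short coordinate $y'$.

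| Case | $d$ | $\psi$ | $\chi$ | $W$ | $W'$ | $\ell$ | $\gamma$ |
|---|---|---|---|---|---|---|---|
| Spatial boundary | 2 | $f_0$ | $h_0$ | $B$ | $[0,T]$ | $L$ | $\alpha$ |
| Temporal boundary | 1 | $h_0$ | $f_0$ | $[0,T]$ | $B$ | $T$ | $\beta$ |

Take $\phi,\phi'$ from Lemma 1. Consider the two models with kernels
$$Kg=\big(\tfrac1{20}\psi+\nu\phi_R\big)(y)\,\chi(y'),\qquad K'g'=\big(\tfrac1{20}\psi+\nu\phi'_R\big)(y)\,\chi(y'),\tag{8}$$
and backgrounds $1-K$ and $1-K'$. Both have mean intensity one.

**Lemma 2** *If $R\ge2\ell$ and $0<\nu\le1/40$, the total variation distance between the two observed laws is at most*
$$C_qL^2T\{(\ell/R)^{q+1}+\nu^{q+1}\}.$$

*Proof* The observation is the superposition of a Poisson process of nonempty cluster traces on $W\times W'$. Coupling the common parts of the two Poisson processes bounds the distance by the variation norm of the difference of their intensity measures.

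Let $c_n,c_n'$ be the factorial moment densities of $Q,Q'$. The Janossy densities of the traces are $\sum_{l\ge0}\frac{(-1)^l}{l!}\int c_{n+l}$, with the last $l$ variables integrated over the window (Daley and Vere-Jones 2003, Sect. 5.4). Absolute convergence follows from (10) below. The distance is thus at most
$$\sum_{n\ge1}\frac{2^n}{n!}\|c_n-c_n'\|_{L^1((W\times W')^n)}.\tag{9}$$

Trace $n$ events back to their most recent common ancestor, as in Jovanović et al. (2015). This writes $c_n$ as a sum over the set $\mathcal T_n$ of rooted trees with $n$ labeled vertices, in which every leaf is labeled and the root is labeled or has at least two children. A tree contributes the product of the kernel over its edges, integrated over its unlabeled vertices. The root contributes the mean intensity, which is one in both models.

Apply the same formula to a process of productivity $1/10$. If $Z$ is its cluster size and $|\tau|$ is the number of edges of $\tau$, then
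$$\sum_{n\ge1}\frac{2^n}{n!}\sum_{\tau\in\mathcal T_n}10^{-|\tau|}=\tfrac9{10}\,\mathbb E(3^Z-1)<\infty.\tag{10}$$
The expectation is finite because $Z$ has the Borel distribution and $0.3e^{0.9}<1$.

Each tree integral factors into a long and a short part. The short part is the same in both models and has $L^1$ norm at most $|W'|$. Expand the long part by coloring each edge *near*, with factor $\psi/20$, or *far*, with factor $\nu\phi_R$ or $\nu\phi_R'$. Consider a coloring with $i$ near and $j$ far edges.

If $j=0$, the two terms cancel. If $j>q$, each has norm at most
$$|W|20^{-i}\nu^j\le|W|20^{-i}40^{-j}(40\nu)^{q+1}.$$

Suppose that $1\le j\le q$. Contract the near edges, and pin each resulting block that contains a labeled vertex. This gives a pinned tree $\sigma$ with $j$ edges and, say, $n_0$ pinned vertices. Choose a reference vertex in each block, taking a labeled one in each pinned block. Use the reference positions and the displacements along near edges as coordinates.

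Integrating over the reference positions of the unpinned blocks moves no labeled vertex, so it may be done before taking absolute values. For the difference of the far factors, it gives
$$\nu^jR^{-d(n_0-1)}\{J_\sigma(\phi;y/R)-J_\sigma(\phi';y/R)\},\qquad |y_e|\le2\ell+i.$$
The near displacements contribute at most $20^{-i}$. The pinned reference positions contribute at most $|W|^{n_0}$, and $|W|\le R^d$. By Lemma 1, the norm of the difference is at most
$$C|W|20^{-i}\nu^j(2+i)^{q+1}(\ell/R)^{q+1}\le C'|W|(3/40)^i40^{-j}(\ell/R)^{q+1}.$$
The sum of $(3/40)^i40^{-j}$ over all colorings of $\tau$ is $10^{-|\tau|}$. The lemma follows from (9) and (10). □

*Proof of Theorem 2* If two observed laws are within total variation distance $1/2$, every estimator has mean error at least $|K-K'|/4$ under one of them. We construct such a pair for each term of (4).

*The boundary terms.* Let $s$ be the largest dilation occurring in $\phi,\phi'$. In (8), set
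$$R=C_0\ell(LT)^{\eta/\gamma},\qquad \nu=(sR)^{-\gamma}/40.$$
The far part of either density has mass at most $(sR)^{-\gamma}$ and is supported in $|y|\le sR$. The near part is supported in $|y|\le1$. Hence the tail conditions hold. The other conditions of $\mathcal P_0$ hold with an absolute constant $M_0$, because both densities are mixtures of dilations of $f_0h_0$ by factors at least one.

Choose $q$ with $(q+1)\min(1,\gamma)\eta/\gamma\ge2$, and then choose $C_0\ge2$ large. Lemma 2 makes the distance at most $1/2$. Meanwhile,
$$|K-K'|=\nu\Big|\int\phi-\int\phi'\Big|\ge c\,\ell^{-\gamma}(LT)^{-\eta}.$$

*The volume term.* Suppose that the third term of (4) is the largest. Then $r=\delta^{-1/\alpha}\le L$ and $H=\delta^{-1/\beta}\le T$. Compare the kernels $a=f_0h_0/20$ and $a'=a+\nu a_1$, where
$$a_1(x,t)=(r^2H)^{-1}f_0(x/r)h_0(t/H),\qquad\nu\le\delta/40.$$
Again choose the backgrounds to give mean intensity one. Both models lie in $\mathcal P_0$.

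Let $J=\lceil C_1\log(2LT)\rceil$ and $V=\{|x|\le(J+1)L\}\times[-JT,T]$. For each model, consider the process confined to $V$ with intensity
$$\lambda^V(p)=1+\int_Va(p-p')\,(dN(p')-dp'),$$
using $a'$ for the second model. It is a Hawkes process with mean intensity one and background at least $9/10$.

Events in $B\times[0,T]$ of generation less than $J$ have the same law in the confined and original processes, since their ancestors lie where the two mechanisms agree. In each process, the expected number of events of later generations in the window is at most $\pi L^2T10^{-J}$. For large $C_1$, confinement therefore changes each observed law by at most $1/8$.

The Kullback–Leibler divergence between the two confined processes is at most $\mathbb E\int_V(\lambda^V-\lambda'^V)^2/\lambda'^V$. At each point, the difference of intensities is $\nu$ times a centered linear statistic of $N$. The confined covariance measure is dominated by the stationary one, so this statistic has variance at most $C\|a_1\|_2^2$. The divergence is thus at most
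$$C\nu^2J^3\frac{L^2T}{r^2H}=C\nu^2J^3\delta^{-2}.$$
Take $\nu=c\delta J^{-3/2}$ and apply Pinsker's inequality. Since $|K-K'|=\nu$, the proof is complete. □

### 3.4 Computational complexity

Binning takes one pass through the data. For fixed $U$, fast Fourier transforms then give $\hat S$ in $O(nm\log(2m))$ operations. Here $nm=O(\delta^{-3-1/\beta})$, which is at most of the order of the expected number of events when $\alpha\le2$. The remaining task is one factorization of a $U\times U$ matrix polynomial of degree $2m$, for which standard algorithms exist (Wilson 1972). No third-order cumulants or non-convex moment matching are needed.

## 4 Estimation in a fixed window

The factor $(LT)^{-\eta}$ in Theorem 2 leaves open whether the error can tend to zero when $L$ is fixed. We show that it can. The identification result behind this requires no tail bounds, and it allows the background to vary in space.

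**Assumption 1**

- *Each $\mu_u$ is bounded, measurable and strictly positive, and $K$ has spectral radius below one.*
- *The density $g$ is bounded. As a function on $[0,\infty)^2$, it is continuous at $(r,0)$ for $r=0$ and for almost every $r>0$.*
- *For some $r_0\in(0,\infty]$, the integral $\int g(r,t)\,dt$ is positive for almost every $r<r_0$ and zero for almost every $r>r_0$.*

This includes bounded Gaussian and power-law densities, as well as step functions with no gap in their spatial range. Space and time need not be separable.

**Theorem 3** *Let $(\mu,K,g)$ and $(\mu',K',g')$ satisfy Assumption 1. Suppose that their processes have the same law on $B\times\mathbb R$ for some radius $L>0$. Then:*

1. *$K=K'$, and $\mu=\mu'$ almost everywhere in $B$.*
2. *If $K\neq0$, then $g=g'$ almost everywhere.*
3. *If the rows of $K$ are nonzero and distinct, then $\mu=\mu'$ almost everywhere in $\mathbb R^2$.*

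The condition in part 3 is necessary. An immigrant outside $B$ affects the window only through its row of $K$.

The proof first recovers the joint law of the events and the unobserved intensity (1) inside the window. It then uses isotropy to locate exterior events from their imprint on that intensity. Throughout, primes refer to the second model. A *test function* is bounded, measurable and nonnegative, and vanishes outside $B$ and outside a bounded time interval.

### 4.1 Recovering the law of the intensity

**Lemma 3** *For each test function $\varphi$, we have $w_\varphi=w_\varphi'$ almost everywhere in the window.*

The proof compares different orderings of nearly simultaneous events. The two contrasts in (13) below are those used by Mossel and Sridhar (2026) to detect edges in temporal Hawkes networks.

*Proof* Fix a type $u$, a time $t$, and distinct points $x_1,x_2\in B$ that are Lebesgue points of $\mu_u$ and $\mu'_u$. Require also that $g,g'$ be continuous at $(|x_1-x_2|,0)$. Put
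$$\lambda_i=\lambda(u,x_i,t),\qquad w_i=w_\varphi(u,x_i,t),\qquad\gamma_{ij}=K_{uu}g(|x_i-x_j|,0).$$
For a word $y\in\{1,2\}^n$, define
$$\pi_y=\prod_{i=1}^n\Big(\lambda_{y_i}+\sum_{j<i}\gamma_{y_jy_i}\Big),\qquad Z_\varphi(y)=\mathbb E[e^{-N(\varphi)}\pi_y]\prod_{i=1}^nw_{y_i}.$$

We first show that the observed law determines $Z_\varphi(y)$. Mecke's formula (Last and Penrose 2017), applied to the immigrants and then to each generation, gives
$$\mathbb E\sum_{p\in N}f(p,N\setminus\{p\})=\int\mathbb E[\lambda(p)f(p,N+\xi_p^\circ)]\,dp\tag{11}$$
for $f\ge0$, with $\xi_p^\circ$ independent of $N$. Let $A_i$ consist of the type-$u$ points within distance $\epsilon$ of $x_{y_i}$ whose times lie in $(t+(i-1)\epsilon,t+i\epsilon]$. Consider the observable quantity
$$\frac1{\prod_i|A_i|}\,\mathbb E\sum_{p_1\in N\cap A_1,\dots,p_n\in N\cap A_n}\exp\Big\{-N(\varphi)+\sum_i\varphi(p_i)\Big\}.$$
Apply (11) to $p_n,\dots,p_1$ in turn. The result is the average over $p_i\in A_i$ of
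$$\mathbb E\Big[e^{-N(\varphi)-\sum_j\xi^\circ_{p_j}(\varphi)}\prod_i\Big(\lambda(p_i)+\sum_{j<i}\big\{k(p_j,p_i)+\xi^\circ_{p_j}(k(\cdot,p_i))\big\}\Big)\Big].$$

Now let $\epsilon\to0$. The descendant terms inside the product vanish in every moment, because the probability of a birth within time $n\epsilon$ tends to zero. By (3) and continuity of translations in $L^1$, the field $\lambda-\mu$ is continuous in every moment. The function $w_\varphi=\exp\{-k(1-v_\varphi)\}$ is continuous as well. By the choice of $x_1,x_2$, the limit is $Z_\varphi(y)$.

Write $a=\gamma_{11}=\gamma_{22}$ and $b=\gamma_{12}=\gamma_{21}$. There are two cases.

*Case 1: $a=a'=0$.* The words $1\cdots1$ give all moments of $w_1\lambda_1$ under $e^{-N(\varphi)}d\mathbb P$. They determine its distribution, since (3) supplies an exponential moment. The lowest point of its support is $w_1\operatorname{ess\,inf}\lambda_1$. The essential infimum is positive, and the case $\varphi=0$ determines it. Hence $w_1=w_1'$.

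*Case 2: $a>0$, after exchanging the models if necessary.* Choose $x_2$ close enough to $x_1$ that $b>0$. Expanding the last two factors gives, in either model,
$$Z_\varphi(y12)-Z_\varphi(y21)=bw_2Z_\varphi(y1)-bw_1Z_\varphi(y2).\tag{12}$$
We claim that the vectors $(Z_0(y1),Z_0(y2))$ span $\mathbb R^2$ as $y$ ranges over all words, including the empty word. Suppose not, and put
$$\varrho=\mathbb E\lambda_1/\mathbb E\lambda_2,\qquad Y=\lambda_1-\varrho\lambda_2,\qquad d_1=a-\varrho b,\qquad d_2=b-\varrho a.$$
Then $\mathbb E[\pi_y(Y+\sum_id_{y_i})]=0$ for every word. In particular, $\mathbb E[\lambda_iY]=-d_i\mathbb E\lambda_i$. Direct expansion gives
$$\pi_{12}-\pi_{21}=b(\lambda_1-\lambda_2),\qquad\pi_{112}-2\pi_{121}+\pi_{211}=b(a+b)\lambda_2-2b^2\lambda_1.\tag{13}$$
These two identities yield $d_1=\varrho d_2$ and $d_1=b\varrho(1-\varrho)$. Equivalently,
$$a(1+\varrho^2)=2\varrho b,\qquad a=b\varrho(2-\varrho).$$
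Eliminating $a$ gives $\varrho(1-\varrho)^2=0$. Thus $\varrho=1$ and $d_1=d_2=0$, so $\mathbb EY^2=0$.

On the other hand, $Y$ is a constant plus $N(f)$, where $f=k(\cdot,(u,x_1,t))-k(\cdot,(u,x_2,t))$. This $f$ is nonzero, because $K_{uu}>0$ and a nonzero integrable function has no period. Clusters of one event alone give $\operatorname{Var}Y>0$, a contradiction.

By continuity, the vectors still span when $0$ is replaced by $s\varphi$ with $s\geq0$ small. Equation (12) then gives $bw_{s\varphi}=b'w'_{s\varphi}$ at $(u,x_1,t)$. Taking $s=0$ gives $b=b'$. Both sides are Laplace transforms in $s$, so the equality extends to $s=1$. □

**Lemma 4** *The pair $(N,\lambda\,dp)$, restricted to the window, has the same law in both models. Moreover, $\mu=\mu'$ almost everywhere in the window, and $k=k'$ for almost every pair of points in it.*

*Proof* Let $\varphi,\theta$ be test functions. In the first model put
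$$v=v_{\varphi+k\theta},\qquad w=\exp\{-k(1-v+\theta)\},$$
so that $v=e^{-\varphi}w$. If $\|\theta\|_\infty$ is small enough, $e^{-\chi}=e^{-\varphi}-\theta/w$ defines a test function $\chi$. Then $v-\theta=e^{-\chi}w$ solves (2) for $\chi$. Hence $w_\chi=w$ and
$$e^{-\varphi}=e^{-\chi}+\theta/w_\chi.\tag{14}$$

By Lemma 3, (14) holds almost everywhere in the second model too. In either model it shows that $v_\chi+\theta=e^{-\varphi}w_\chi\le1$ solves (2) for $\varphi+k\theta$. Therefore, in both models,
$$v_{\varphi+k\theta}=v_\chi+\theta,\qquad\mathbb E\exp\Big\{-N(\varphi)-\int\theta\lambda\Big\}=\mathbb Ee^{-N(\chi)}.\tag{15}$$
The right sides are common to the two models, the first of them almost everywhere in the window. Replace $\theta$ by $s\theta$. The left sides are Laplace transforms in $s$, so their agreement for small rational $s$ extends to all $s\ge0$. This proves the first assertion.

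Finally, as $s\to\infty$,
$$-s^{-1}\log\mathbb Ee^{-s\int\theta\lambda}\to\int\theta\mu,\qquad-s^{-1}\log v_{sk\theta}(p)\to k\theta(p).$$
The first limit follows from (2) by dominated convergence. The second holds because $p$ is childless with positive probability. Varying $\theta$ proves the remaining assertions. □

### 4.2 Locating events outside the window

For $z\in\mathbb R^2$, let $P_z(x,t)=g(|x-z|,t)$ on $B\times\mathbb R$. Let $\tau(z)$ be the essential infimum of the times at which $P_z(\cdot,t)$ is not almost everywhere constant. We call $z$, or an event located there, *flat* if $\tau(z)=\infty$.

The *profile* of a finite configuration $\xi$ is its contribution to the intensity in the window,
$$X_\xi(v,x,t)=\sum_{(u,z,s)\in\xi}K_{uv}P_z(x,t-s).$$
The *onset* of a non-flat event $(u,z,s)$ is $s+\tau(z)$. We call $\xi$ *generic* if its locations are distinct and its onsets are distinct. Given the family tree and the types, the coordinates of a cluster have a joint density. Thus $Q$-almost every cluster is generic.

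Let $\Omega_z=(x-z)^\perp\cdot\nabla_x$ be the rotational derivative about $z$, taken in the sense of distributions. Isotropy gives $\Omega_zP_z=0$.

**Lemma 5**

1. *If $\xi$ is generic and $\Omega_z\sum_vX_\xi(v,\cdot,\cdot)=0$, then every non-flat event of $\xi$ whose type has a nonzero row is located at $z$.*
2. *If the rows of $K$ are nonzero and distinct, two generic configurations with the same profile have the same non-flat events.*

*Proof* First, an integrable function on $B$ annihilated by $\Omega_z$ and $\Omega_{z'}$, with $z\ne z'$, is constant. The two vector fields are independent off the line through $z$ and $z'$, so the function is constant on each side of that line. They cross the line transversally, so there is no jump across it.

For part 1, suppose that there are such events away from $z$, and take the one with the earliest onset. Just after that onset, $\Omega_z$ annihilates every other term of the profile. By the preceding observation it fails to annihilate this term on a set of times of positive measure, a contradiction.

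For part 2, delete the events common to both configurations. If a non-flat event remains, let $(u,z,s)$ have the earliest onset. Its spatial gradient must be matched by an event $(u',z',s')$ of the other configuration with the same onset. Just after this onset all other terms are constant in $x$, so
$$K_{uv}\nabla P_z(\cdot,t-s)=K_{u'v}\nabla P_{z'}(\cdot,t-s')\qquad\text{for all }v.$$
For some $v$, both sides are nonzero on a set of times of positive measure. The first observation gives $z=z'$, and equality of onsets gives $s=s'$. The rows then agree, so $u=u'$. This event should have been deleted, a contradiction. □

*Proof of Theorem 3* By Lemma 4, $\mu=\mu'$ in $B$, and $K_{uv}g=K'_{uv}g'$ at distances below $2L$. Neither density vanishes identically there. Hence either $K=K'=0$, in which case we are done, or $K'=cK\neq0$ for some $c>0$. Put $\tilde g=cg'$, with corresponding functions $\tilde P_z$. The second model has kernel $K_{uv}\tilde g$, and $g=\tilde g$ at distances below $2L$.

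An infinitely divisible random measure determines its Lévy measure (Kallenberg 2017, Chap. 3). By Lemma 4, the images of $Q$ and $Q'$ under the profile maps therefore agree on nonzero profiles. This common measure is carried by the profiles of generic configurations of either model. These form analytic, hence universally measurable, sets.

*Comparison at one location.* Let $u_*$ have the smallest positive row sum. One-event clusters of this type have positive density $\mu_{u_*}(z)e^{-K_{u_*+}}$ under $Q$. So for almost every non-flat $z$, there is a time $s$ such that the profile of $\{(u_*,z,s)\}$ is also the profile of a generic configuration of the second model.

The sum of this profile over $v$ is annihilated by $\Omega_z$ and is not constant in $x$. By Lemma 5, the second configuration contains a non-flat event at $z$ with a nonzero row. All terms are nonnegative, so minimality of $K_{u_*+}$ gives
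$$P_z(\cdot,\cdot-s)\ge\tilde P_z(\cdot,\cdot-s')$$
for some $s'$. Exchanging the models gives the reverse inequality between the integrals, so equality holds. Thus, for almost every $z$, either $z$ is flat in both models or $P_z$ is a time shift of $\tilde P_z$.

*Continuation in distance.* Let $R\ge2L$ be the supremum of the radii below which $g=\tilde g$, and suppose that $R<\infty$. If both vanish on $(R-L,R)$, Assumption 1 makes both vanish at all greater distances, contradicting the choice of $R$.

Otherwise, choose $z$ as above with $R-L/2<|z|<R$. The distances from $z$ to points of $B$ cover $(R-L,R+L/2)$. On this interval, either both functions are independent of $r$, or they differ by a time shift. The shift must be zero, because on $(R-L,R)$ they are equal, integrable and nonzero. In both cases equality extends to $R+L/2$, again a contradiction.

Hence $g=cg'$ almost everywhere. Both are probability densities, so $c=1$. This proves parts 1 and 2.

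*The exterior background.* Now suppose that the rows are nonzero and distinct. The two models share $K$, $g$ and the notion of genericity. By Lemma 5, the non-flat part of a generic cluster is a function of its profile.

Lusin's theorem states that disjoint analytic sets are separated by a Borel set (Kechris 1995, Theorem 14.7). On generic clusters, every Borel condition on the non-flat part is therefore a Borel condition on the profile. It follows that the two processes have the same law on the set of non-flat locations.

Since $g$ is integrable and nonzero, there is $\rho>0$ such that $g$ depends on $r$ in every interval around $\rho$. Every $z$ with $\big||z|-\rho\big|<L$ is then non-flat. So the two laws agree on each disc of radius $L$ whose center is at distance $\rho$ from the center of $B$.

We may repeat the argument from any of these discs. Every point of the plane is reached in finitely many steps of length $\rho$, and Lemma 4 identifies the background in each disc reached. □

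### 4.3 Consistency guarantee

**Theorem 4** *Fix $L\ge1$, and let $\mathcal R_T=\inf_{\tilde K}\sup_{\mathcal P_0}\mathbb E\|\tilde K-K\|$. As $T\to\infty$, we have $\mathcal R_T\to0$, but $T^\eta\mathcal R_T\to\infty$ for every $\eta>0$.*

*Proof* The second assertion follows from Theorem 2 with $\eta/2$, since $\delta\ge L^{-\alpha}$.

For the first, give $g$ the topology of $L^1(\mathbb R^2\times\mathbb R)$. The Arzelà–Ascoli theorem and the tail bounds make $\mathcal P_0$ compact. Its members $\Theta=(\mu,K,g)$ satisfy Assumption 1.

Choose countably many test functions $\varphi_j$ whose values $\ell_j(\Theta)=\mathbb Ee^{-N(\varphi_j)}$ determine the law in the window. Each $\ell_j$ is continuous. Indeed, (2) gives
$$|v_\varphi-v_\varphi'|\le k|v_\varphi-v_\varphi'|+|k-k'|(1-v'_\varphi),$$
and iterating this inequality gives continuity of $1-v_\varphi$ in $L^1$.

Let $\hat\ell_j$ be the average of $e^{-N(\varphi)}$ over those integer time shifts $\varphi$ of $\varphi_j$ that are supported in $[0,T]$, and let it be zero if there are none. Suppose that there are $n\geq1$ shifts, with sum $\Phi$. Adding a cluster $\xi$ changes the average by at most $\xi(\Phi)/n$. The Poisson Poincaré inequality (Last and Penrose 2017) and (3) give
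$$\operatorname{Var}\hat\ell_j\le n^{-2}\int\xi(\Phi)^2\,dQ\le C_j/n$$
uniformly over $\mathcal P_0$.

Let $\hat\Theta$ be a measurable minimizer of $\sum_j2^{-j}|\hat\ell_j-\ell_j(\Theta)|$ over $\mathcal P_0$. Then $\sum_j2^{-j}|\ell_j(\hat\Theta)-\ell_j(\Theta)|$ tends to zero in mean, uniformly in the true $\Theta$. By Theorem 3 and compactness, this distance is bounded away from zero on pairs whose triggering matrices differ by at least a given positive amount. Hence the matrix component of $\hat\Theta$ is uniformly consistent. It is also bounded, so $\mathcal R_T\to0$. □

## 5 Conclusions

On the classes studied here, the minimax exponent for the triggering matrix is set by the worst of three terms: the triggering mass beyond the window, the mass beyond the duration of the record, and sampling noise. A second-order estimator attains this exponent, and no use of higher cumulants, likelihoods or imputed exterior events improves it. The spatial term is nevertheless not a permanent bias. Under Assumption 1, the law in any disc identifies a nonzero triggering mechanism at all distances.

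Several questions remain. The rate results assume constant backgrounds and fixed $U$, and the estimator uses $\alpha$ and $\beta$. Our bounds determine the exponent but not the subpolynomial factors, so the exact decay of $\mathcal R_T$ in a fixed window is open. The estimator in Theorem 4 is not claimed to be fast, and we have not studied either estimator numerically. Finally, the proof of Theorem 3 uses isotropy to locate exterior events, and anisotropic densities of infinite range would need another argument.
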